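# Exact Correlation Clustering in Semi-Adversarial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chierichetti, Panconesi, Re and Trevisan studied the reconstruction of a latent clustering from a sign matrix that an adversary edits either before or after random noise is applied. We ask whether the *optimal* clustering of such a matrix can be computed exactly. Already $O(n)$ edits separate the optimum from the latent clustering, so reconstruction does not answer this question.

At a constant noise level, the order of adversary and noise changes the answer polynomially. With $n^{1+\delta}$ edits after the noise, the problem is NP-hard. With $o(n^{3/2})$ edits before the noise, a spectral algorithm followed by majority rounds finds the optimum, and NP-hardness returns at $n^{3/2+\delta}$ edits. For two clusters, the basic semidefinite relaxation stays exact up to a sharp threshold $B^*=\Theta(n^{3/2}/\log n)$, whose constant we determine. At a constant multiple $B>B^*$ of the threshold, its worst additive integrality gap is $n^{1-B^*/B+o(1)}$. Triangle inequalities move the threshold to order $n^{3/2}$, and no fixed level of the sum-of-squares hierarchy moves it further.

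## 1 Introduction

A generative model for clustering poses two tasks. One is to reconstruct the ground truth, and the other is to optimize the clustering objective on the instance at hand. In the best-understood regimes the ground truth is the optimum, so one algorithm solves both tasks. Most proofs that a convex relaxation is exact on random instances rely on this coincidence.

An adversary breaks the coincidence cheaply, by making a few vertices nearly indifferent between two clusters. An algorithm for approximate reconstruction can ignore these vertices. An exact algorithm must place every one of them, and the adversary controls how they interact. We determine how much of this control survives when noise is applied afterwards.

### 1.1 Our Setting

We use the two models of Chierichetti, Panconesi, Re and Trevisan [CPRT21]. There are $n$ vertices in $k$ equal clusters, and a sign matrix records which pairs lie together. Noise flips each pair independently with probability $1/2-\epsilon$. A *pre-adversary* changes up to $B$ entries before the noise, and a *post-adversary* does so after it.

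For constant $\epsilon$, reconstruction with $o(n)$ errors does not distinguish the two adversaries: it is possible against either one precisely when $B=o(n^2)$ [CPRT21, MMV16]. Our goal is to find a partition into at most $k$ parts with the fewest disagreements with the observed matrix.

### 1.2 Our Contribution

The number of clusters is fixed throughout. Table 1 summarizes the results for two clusters and constant noise. In it, $\delta>0$ is any constant and

$$B^*:=\sqrt{\frac{\pi(1-4\epsilon^2)}{8\epsilon^2}}\cdot\frac{n^{3/2}}{\log n}.$$

**Table 1.** Budgets for exact optimization, for $k=2$ and fixed $0<\epsilon<1/2$.

| Setting | Sharp threshold of the basic SDP | Order of the threshold of sum-of-squares, any fixed degree $\ge4$ | NP-hard at |
|---|---|---|---|
| Pre-adversary | $B^*$ | $n^{3/2}$ | $n^{3/2+\delta}$ |
| Post-adversary | $2\epsilon n$ | $n$ | $n^{1+\delta}$ |

**Exact Optimization by a Spectral Algorithm.** The algorithm of [CPRT21], followed by $O(\log n)$ majority rounds, finds the optimum against every pre-adversary with budget $o(\sqrt{1-4\epsilon^2}\,n^{3/2})$. This holds for every $k$ and every $\epsilon=\omega(\sqrt{\log n/n})$ (Theorem 4.1).

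**A Sharp Threshold for the Basic SDP.** Against a pre-adversary, the SDP is exact far beyond the budgets at which the ground truth can be recovered exactly. We find its threshold $B^*$ and the exponent of its integrality gap above the threshold (Theorem 5.1). For $\epsilon\le1/\log n$, the threshold has order $\epsilon n^{3/2}$ (Theorem 5.2). In that range the basic SDP loses a factor $\epsilon$ to the spectral algorithm, which reverses the ranking found in [CPRT21] for post-adversarial reconstruction.

**Optimality of the Exponent $3/2$.** With triangle inequalities, the SDP finds and certifies the optimum for all budgets covered by the spectral algorithm (Theorem 6.1). For constant $\epsilon$, no fixed degree of sum-of-squares improves the order $n^{3/2}$. No polynomial-time algorithm improves the exponent unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 7.1).

Our results on relaxations are for $k=2$, and the lower bounds of Theorem 7.1 are for constant $\epsilon$. We leave open whether $n^{3/2}$ is also the computational limit when $\epsilon$ is polynomially small.

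### 1.3 Roadmap

Section 2 reviews earlier work. Section 3 fixes the notation and describes the structure of the optimum. Section 4 analyzes the spectral algorithm, Section 5 the basic SDP, and Section 6 the SDP with triangle inequalities. Section 7 proves the lower bounds.

## 2 Related Work

**Semi-Adversarial Models.** The post-adversary is due to Makarychev, Makarychev and Vijayaraghavan [MMV16]. The pre-adversary was introduced in [CPRT21], by analogy with smoothed analysis [ST04]. These papers concern reconstruction, as does recent work on robust community detection [HHMRS26]. Feige and Kilian [FK01] and Mathieu and Schudy [MS10] obtain exact solutions in semi-random models whose adversary leaves the planted solution optimal.

**Correlation Clustering.** The objective is due to Bansal, Blum and Chawla [BBC04]. For fixed $k$ it is NP-hard but has approximation schemes [GG06, KS09]. These schemes separate clear-cut vertices from doubtful ones, as our analysis does. Exact algorithms are known for stable instances of Max-Cut [BDLS12, MMV14]. In our setting, even local stability would require that moving any vertex costs $\Omega(n)$, which an adversary can prevent with $O(n)$ edits. In sparse planted models without an adversary, the optimum can sometimes be found although it differs from the planted solution [CO06, Sol26]. There the undecided vertices form small components, whereas ours all interact.

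**Exactness of Semidefinite Relaxations.** Known sharp thresholds in block models concern the event that the SDP returns the planted partition [HWX16, GFL26]. We use the standard dual certificate from this literature [ABH16], but at the unknown optimum. Bandeira, Khoo and Singer [BKS14] asked why SDPs are often exact when exact recovery is impossible. This was explained for angular synchronization, where the labels are continuous [BBS17]. Theorem 5.1 gives a sharp threshold for the phenomenon in a discrete problem.

**Techniques.** Refining a rough clustering by majority votes is standard (see, e.g., [ABH16]). Lemma 3.4 is an isolation argument in the style of Beier and Vöcking [BV06]. Blowing up a hard instance and padding it with random signs follows Ailon and Alon [AA07]. The logarithm in $B^*$ arises in the same way as in the Cooper instability of superconductivity [Coo56], and the rotated vectors of Section 5 are analogous to Anderson's pseudospins [And58]. No physical heuristic is used in the proofs.

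## 3 Preliminaries

The ground truth $z\in[k]^n$ has $n/k$ vertices of each label. For $i\ne j$, let $M_{ij}=1$ if $z_i=z_j$ and $M_{ij}=-1$ otherwise. All input matrices are symmetric with zero diagonal. The budget $B$ counts entries, so changing one pair costs $2$. We always assume

$$\epsilon=\omega\big(\sqrt{\log n/n}\big),\qquad \epsilon<1/2,$$

and we put $\sigma:=\sqrt{(1-4\epsilon^2)n}$.

**Pre-Adversary.** The adversary turns $M$ into a sign matrix $A$, and the noise turns $A$ into the input $Y$. Thus $Y=2\epsilon A+W$, where the entries of $W$ above the diagonal are independent, centered and bounded by $2$.

**Post-Adversary.** Here we put $A=M$. The noise produces $2\epsilon A+W$, and the adversary then turns this matrix into $Y$.

Minimizing disagreements is equivalent to maximizing $f(x):=\sum_{i<j}Y_{ij}\mathbf 1[x_i=x_j]$ over $x\in[k]^n$. The *scores* and the *margin* of vertex $i$ are

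$$F_i(a;x):=\sum_jY_{ij}\mathbf 1[x_j=a],\qquad h_i(x):=F_i(x_i;x)-\max_{a\ne x_i}F_i(a;x).$$

The margin is the least decrease in $f$ caused by moving $i$. Relabeling one vertex changes a difference of two scores by at most $2$. Hence, if $x$ and $y$ differ on $d$ vertices,

$$\text{some }a\ne x_i\text{ maximizes }F_i(\cdot\,;y)\quad\Longrightarrow\quad h_i(x)\le 2d. \tag{1}$$

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. "With high probability" means with probability $1-o(1)$. The letter $C$ denotes constants that may change from line to line.

### 3.1 The technical toolkit

**Lemma 3.1.** *With high probability, $\|W\|\le C\sqrt n$, and every $v\in\mathbb R^n$ satisfies*

$$|v^TWv|\le C\big(\log^2n\cdot\|v\|^2+\|v\|_1^2/\log n\big).$$

*Proof.* A fixed $s\times s$ submatrix of $W$ has norm at most $C(\sqrt s+t)$ with probability at least $1-4e^{-t^2}$. This is [Ver18, Theorem 4.4.5], applied separately to the entries above and below the diagonal. It gives the first claim.

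By a union bound, with high probability all submatrices with at most $s=\lceil\log^3n\rceil$ rows and columns have norm at most $C\sqrt{s\log n}$. As in [CRT06], sort the coordinates of $v$ by decreasing magnitude and cut them into blocks $v^1,v^2,\dots$ of length $s$. Then $\|v^{a+1}\|\le\|v^a\|_1/\sqrt s$, so

$$|v^TWv|\le C\sqrt{s\log n}\,\big(\|v\|+\|v\|_1/\sqrt s\big)^2.\qquad\square$$

**Lemma 3.2** (Local limit theorem, see [Pit97]). *Let $\xi$ be a sum of independent $\pm1$ variables, with mean $\mu$ and variance $s^2>0$. For every integer $j$ with the parity of $\xi$,*

$$\Pr(\xi=j)=\frac{\sqrt{2/\pi}}{s}\,e^{-(j-\mu)^2/(2s^2)}+O(s^{-2}),$$

*with an absolute implied constant. In particular, every atom has mass $O(1/s)$.*

### 3.2 Properties of the Optimal Clustering

Let $S\subseteq[n]$ be chosen independently of the noise, and write $m=|S|$ and $T=[n]\setminus S$. We say that $S$ *covers* the adversary if:

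- $m=o(\epsilon n)$;
- uniformly over $i\in T$, row $i$ of $A$ differs from row $i$ of $M$ in $o(n)$ entries;
- $Y=2\epsilon A+W$ on $T\times T$.

If $m_0\le\sigma$, a pre-adversary with budget $B=o(nm_0)$ has a cover of size $o(m_0)$. Indeed, take

$$S=\{i:\text{row }i\text{ has more than }\alpha n\text{ changes}\},\qquad \alpha=\sqrt{B/(nm_0)}=o(1), \tag{2}$$

so that $m\le\alpha m_0$.

**Lemma 3.3.** *If $S$ covers the adversary, then the following hold with high probability.*

*(a) If $x$ agrees with $z$ on $T$, then $h_i(x)=(1+o(1))\,4\epsilon n/k$ uniformly over $i\in T$.*

*(b) If $y$ differs from $z$ on $D\le n/(4k)$ vertices of $T$, then $z_i$ is the unique maximizer of $F_i(\cdot\,;y)$ for all but at most $D/2$ vertices $i\in T$.*

*(c) After renaming its labels, every optimal clustering agrees with $z$ on $T$.*

*Proof.* (a) For $i\in T$, the vertices of $S$ contribute $o(\epsilon n)$ to any score. By Hoeffding's inequality and a union bound, the contribution of $T$ is within $O(\sqrt{n\log n})=o(\epsilon n)$ of its mean. This mean is $(2+o(1))\epsilon n/k$ for the label $z_i$, and $-(2+o(1))\epsilon n/k$ for every other label.

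(b) Define $u^a\in\mathbb R^T$ by $u^a_j=\mathbf 1[y_j=a]-\mathbf 1[z_j=a]$, so that $\sum_a\|u^a\|^2=2D$. By (a), for $i\in T$ and $a\neq z_i$,

$$F_i(z_i;y)-F_i(a;y)\ge(4-o(1))\frac{\epsilon n}{k}-4\epsilon D-|(W_{TT}u^{z_i})_i|-|(W_{TT}u^a)_i|.$$

If the left side is nonpositive, one of the last two absolute values is at least $\epsilon n/k$. The number of such $i$ is at most $2D\|W\|^2k^2/(\epsilon n)^2\le D/2$.

(c) Let $x$ be optimal, and let $K$ count the pairs that lie together in exactly one of $x$ and $z$. The matrices $A$ and $M$ differ in $o(n^2)$ entries, while $Y$ and $2\epsilon A+W$ differ in $o(\epsilon n^2)$ entries. Hence

$$0\le f(x)-f(z)\le-2\epsilon K+n\|W\|+o(\epsilon n^2),$$

so $K=o(n^2)$. If the most frequent $x$-label in a true cluster misses $t$ of its vertices, then $K\ge tn/k^2$. If two true clusters share their most frequent label, then $K=\Omega(n^2)$. So, after renaming, $x$ differs from $z$ on $o(n)$ vertices. Each $x_i$ maximizes $F_i(\cdot\,;x)$, so (b) gives $D\le D/2$, that is, $D=0$. $\square$

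From now on, $x^*$ is the lexicographically first maximizer of $f$ among the labelings that agree with $z$ on $T$, and $h_i:=h_i(x^*)$. The margins on $S$ are nonnegative integers. By Lemma 3.3, $x^*$ is globally optimal with high probability.

The next lemma is where the order of adversary and noise matters.

**Lemma 3.4.** *Let $S$ cover a pre-adversary, with $m=o(\sigma)$.*

*(a) With high probability, for every $1\le r\le m$, the $r$-th smallest margin in $S$ exceeds $4r$. If the label of one vertex of $S$ is also prescribed in the definition of $x^*$, the same holds for the other vertices of $S$.*

*(b) Suppose $k=2$ and $\sigma\to\infty$, and put $p:=\sqrt{2/\pi}/\sigma$. There is $\bar p=(1+o(1))p$ such that, for all $R\subseteq S$ and $\tau\ge0$,*

$$\Pr(h_i\le\tau\text{ for all }i\in R)\le\big(\bar p\,(\tau+2)\big)^{|R|}.$$

*Proof.* Fix $R\subseteq S$ with $|R|=r$, and condition on all entries except those between $R$ and $T$. For $u\in[k]^R$, let $x^u$ be the lexicographically first maximizer among the labelings equal to $z$ on $T$ and to $u$ on $R$. The unexposed entries add the same amount to the value of all these labelings. So $x^u$ is determined by the conditioning. Moreover, $x^*$ is one of the $x^u$.

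If $h_i\le\tau$ on $R$, then there are $u$ and labels $a_i\ne u_i$ with

$$0\le F_i(u_i;x^u)-F_i(a_i;x^u)\le\tau\qquad\text{for all }i\in R.$$

For fixed $u$ and $(a_i)$, these $r$ differences are conditionally independent. Each is a constant plus a sum of at least $n/k$ independent signs of variance $1-4\epsilon^2$. By Lemma 3.2 and a union bound over at most $k^{2r}$ choices, the probability is at most $(C(\tau+1)/\sigma)^r$.

Taking $\tau=4r$, we see that (a) fails with probability at most

$$\sum_{r\ge1}\binom mr\Big(\frac{Cr}{\sigma}\Big)^r\le\sum_{r\ge1}\Big(\frac{Cem}{\sigma}\Big)^r=o(1).$$

Prescribing one more label does not affect this argument.

For (b), there are only $2^r$ choices. Each difference has variance $(1+o(1))\sigma^2$ and a fixed parity. It therefore has at most $\tau/2+1$ possible values in $[0,\tau]$, each of probability at most $(1+o(1))p$. $\square$

## 4 The Spectral Algorithm

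### 4.1 Our Algorithm

We use the algorithm SPECTRAL of [CPRT21, Theorem 4.1]. Against a pre-adversary with $B=o(n^2)$ and $\epsilon=\omega(n^{-1/2})$, with high probability it takes time $\tilde O(n^2)$ and returns $k$ clusters with $o(n)$ misclassified vertices. Our zero diagonal changes their matrix by $1$ in operator norm, which does not affect this guarantee.

> **Algorithm SPECTRAL-EXACT$(Y)$**
>
> 1. Let $y$ be the output of SPECTRAL on $Y$.
> 2. Repeat $2\lceil\log_2n\rceil+2$ times: simultaneously replace every $y_i$ by a maximizer of $F_i(\cdot\,;y)$.
> 3. Return $y$.

### 4.2 Algorithm SPECTRAL-EXACT finds the optimum against the pre-adversary

**Theorem 4.1.** *For every pre-adversary with $B=o(n\sigma)$, with high probability the optimal clustering is unique and SPECTRAL-EXACT returns it in time $\tilde O(n^2)$.*

*Proof.* Take the cover (2) with $m_0=\sigma$, and assume the events of Lemmas 3.3 and 3.4(a). Rename labels so that the initial $y$ differs from $z$ on $o(n)$ vertices. By Lemma 3.3(b), each round at least halves the number of errors on $T$. After half of the rounds, $y$ agrees with $z$ on $T$, and it does so from then on.

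Now suppose that $y$ differs from $x^*$ on $d$ vertices before a round and on $d'\ge1$ vertices after it. These $d'$ vertices lie in $S$, and by (1) their margins are at most $2d$. Lemma 3.4(a) gives $4d'<2d$. So the remaining rounds reach $x^*$ and stay there. Each round takes time $O(n^2)$.

Finally, any other optimum agrees with $z$ on $T$ after renaming. If it differed from $x^*$ on $d\ge1$ vertices, the same argument would give $4d<2d$. $\square$

## 5 A Sharp Threshold for the Basic Semidefinite Program

In this section and the next, $k=2$ and the labels are $\pm1$. Then $h_i(x)=x_i(Yx)_i$ and $x^TYx=4f(x)-\mathbf 1^TY\mathbf 1$. Define

$$\mathrm{OPT}(Y)=\max_{x\in\{\pm1\}^n}x^TYx,\qquad \mathrm{SDP}(Y)=\max\{\langle Y,X\rangle:X\succeq0,\ X_{ii}=1\}.$$

A relaxation is *exact* if its unique optimal matrix is $xx^T$ for some $x\in\{\pm1\}^n$. Its *gap* is its value minus $\mathrm{OPT}(Y)$.

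**Theorem 5.1.** *Fix $0<\epsilon<1/2$ and $\beta,\delta>0$, and let $B=\lfloor\beta B^*\rfloor$.*

*(i) If $\beta<1$, then for every pre-adversary the SDP is exact with high probability.*

*(ii) If $\beta\ge1$, then for every pre-adversary the gap is at most $n^{1-1/\beta+\delta}$ with high probability.*

*(iii) If $\beta>1$, then for some pre-adversary the gap is at least $n^{1-1/\beta-\delta}$ with high probability.*

**Theorem 5.2.** *Let $\epsilon\le1/\log n$. If $B=o(\epsilon n^{3/2})$, then for every pre-adversary the SDP is exact with high probability. If $B=\omega(\epsilon n^{3/2})$, then some pre-adversary makes the gap positive with high probability.*

**Theorem 5.3.** *Fix $0<\epsilon<1/2$ and $\delta>0$. If $B\le(2\epsilon-\delta)n$, then for every post-adversary the SDP is exact with high probability. If $B\ge(2\epsilon+\delta)n$, then some post-adversary makes the gap positive with high probability.*

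The extremal pre-adversary is the *eraser*. It picks a set $S$ of $m$ vertices, half from each cluster, and sets all off-diagonal entries in their rows and columns to $+1$. This costs at most $mn$. The resulting input carries no information on how $S$ was split between the clusters.

### 5.1 Proof Strategy

Here is an informal account of Theorem 5.1. The adversary can make about $B/n$ vertices indifferent between the clusters. The noise spreads their margins over a range of order $\sigma$, with density $pB/n$ near zero.

Two such vertices interact directly with mean strength at most $2\epsilon$. In the SDP they also interact through small rotations of the vectors of $T$, which contribute up to another $2\epsilon$. So exactness should depend on whether $\mathrm{diag}(h_i)_{i\in S}\succeq4\epsilon\mathbf 1\mathbf 1^T$, that is, on whether $4\epsilon\sum_{i\in S}1/h_i\le1$. The harmonic sum is about $(pB/n)\log\sqrt n$, which gives $B^*$.

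Above the threshold, the SDP rotates the vertices whose margin is below the level $\Delta$ solving $4\epsilon\sum_i1/\max(h_i,\Delta)=1$. It gains about $\Delta^2$.

### 5.2 General Properties

Let $S$ cover the adversary, and assume the events of Lemmas 3.1 and 3.3. Put

$$L:=\mathrm{diag}(h_1,\dots,h_n)-Y.$$

Then $Lx^*=0$, and $\mathrm{OPT}(Y)-\langle Y,X\rangle=\langle L,X\rangle$ for every feasible $X$.

Call a vector $v$ *centered* if $v_T\perp z_T$. Every vector is a centered vector plus a multiple of $x^*$. So if $v^TLv>0$ for all nonzero centered $v$, then $L\succeq0$ with kernel spanned by $x^*$, and the SDP is exact.

Conversely, given $s\in[-1,1]^n$, consider the unit vectors $(x_i^*\sqrt{1-s_i^2},\,s_i)\in\mathbb R^2$. Write the vector of their first coordinates as $x^*-e$. Their Gram matrix shows that

$$\mathrm{SDP}(Y)-\mathrm{OPT}(Y)\ge-s^TLs-e^TLe,\qquad |e_i|\le s_i^2. \tag{3}$$

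By scaling $s$ towards zero, we see that the gap is positive whenever $L\not\succeq0$.

**Lemma 5.4.** *On the events above:*

*(a) $\|L_{TT}-2\epsilon(nI-z_Tz_T^T)\|=o(\epsilon n)$.*

*(b) If some $i\in S$ has $2\epsilon h_i\le c$ for a constant $c<1$, then the gap is positive.*

*(c) Against a pre-adversary, every centered $v$ satisfies*

$$v^TLv\ge\sum_{i\in S}h_iv_i^2-v_S^TY_{SS}v_S-\frac{1+o(1)}{2\epsilon}\big(2\epsilon\|v_S\|_1+C\|v_S\|\big)^2,$$

*and $v^TLv>0$ if $v_S=0$ and $v\ne0$.*

*Proof.* (a) The margins on $T$ are $(1+o(1))2\epsilon n$. Also,

$$Y_{TT}-2\epsilon z_Tz_T^T=-2\epsilon I+2\epsilon(A-M)_{TT}+W_{TT}.$$

The rows of $(A-M)_{TT}$ have $\ell_1$ norm $o(n)$, so the right side has operator norm $o(\epsilon n)$.

(b) Take $v_i=1$, $v_j=Y_{ij}/(2\epsilon n)$ for $j\in T$, and zero elsewhere. By (a),

$$v^TLv\le h_i-\frac{2|T|}{2\epsilon n}+\frac{1+o(1)}{2\epsilon}=h_i-\frac{1-o(1)}{2\epsilon}<0.$$

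(c) By (a), centered vectors satisfy $v_T^TL_{TT}v_T\ge\mu\|v_T\|^2$ with $\mu=(1-o(1))2\epsilon n$. This proves the last claim. For the first, use

$$\mu\|v_T\|^2-2v_T^TY_{TS}v_S\ge-\|Y_{TS}v_S\|^2/\mu$$

and $\|Y_{TS}v_S\|\le2\epsilon\sqrt n\,\|v_S\|_1+\|W\|\|v_S\|$. $\square$

For the eraser, the bound of Lemma 3.4(b) on a single margin is asymptotically tight.

**Lemma 5.5.** *Consider the eraser with $m=o(\sigma)$, and let $\tau_0\to\infty$ and $\tau_1=o(\sigma)$. Uniformly over $i\in S$ and $\tau\in[\tau_0,\tau_1]$,*

$$\Pr(h_i\le\tau)\ge(1-o(1))\,p\tau.$$

*Proof.* Define $x^+$ and $x^-$ like $x^*$, but with the label of $i$ prescribed to be $+1$ and $-1$ respectively. Then $x^*\in\{x^+,x^-\}$.

Suppose that $x^+$ and $x^-$ differ on $d\ge1$ vertices other than $i$. By (1), each such vertex $j$ has $h_j(x^+)\le2(d+1)\le4d$. By Lemma 3.4(a), this has probability $o(1)$.

So with high probability $x^+$ and $x^-$ agree outside $i$, and in that case

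$$h_i=|\xi+c|,\qquad \xi=\sum_{j\in T}Y_{ij}z_j,\qquad c=\sum_{j\in S}Y_{ij}x_j^+.$$

The triple $(x^+,x^-,c)$ is independent of $\xi$, and $|c|\le m=o(\sigma)$. The sum $\xi$ has mean zero and variance $(1+o(1))\sigma^2$. The interval $[-c-\tau,-c+\tau]$ contains at least $\tau-1$ integers with the parity of $\xi$. By Lemma 3.2, each has probability $(1+o(1))p$. $\square$

### 5.3 Constant Noise

Fix $\epsilon$ and $\beta$ as in Theorem 5.1, and take the cover (2) with $m_0=\sigma$. For the eraser with $m=2\lfloor B/(2n)\rfloor$, this cover is the erased set. For a fixed $\gamma\in[0,1)$, define

$$\Delta=n^{\gamma/2},\qquad g_i=\max(h_i,\Delta),\qquad H=\sum_{i\in S}\frac1{g_i},\qquad \ell=\lceil\log^3n\rceil.$$

**Lemma 5.6.** *With high probability:*

*(a) $\min_{i\in S}h_i\ge\sqrt{\log n}$, and $\sum_{i\in S:\,h_i\le\ell}1/h_i=o(1)$.*

*(b) $4\epsilon H\le\beta(1-\gamma)+o(1)$, and at most $\Delta$ vertices of $S$ have $h_i\le\Delta$.*

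*(c) For the eraser and $\gamma>0$, we have $4\epsilon H=\beta(1-\gamma)+o(1)$.*

*Proof.* Let $b_i$ be the number of changes in row $i$, and let $S_1=\{i:b_i\ge n/2-n^{3/4}\}\subseteq S$. By Hoeffding's inequality, with high probability every $i\in S\setminus S_1$ has

$$h_i=|(Yx^*)_i|\ge2\epsilon(n-1-2b_i)-O(\sqrt{n\log n})-2m\ge n^{2/3}.$$

These vertices have margins above $\ell$ and $\Delta$, and together they contribute $o(1)$ to $H$. It remains to consider $S_1$.

Counting changes in the rows and columns of $S_1$ gives $B\ge|S_1|(n-2n^{3/4}-m)$. So $|S_1|\le(1+o(1))B/n$. By the definition of $B^*$, we have $|S_1|\bar p\le\rho$ for a number

$$\rho=(1+o(1))\frac{pB}{n}=(1+o(1))\frac{\beta}{2\epsilon\log n}.$$

Let $N(\tau)$ count the vertices $i\in S_1$ with $h_i\le\tau$, and put $\lambda=\rho(\tau+2)$. Lemma 3.4(b) gives $\mathbb E\binom{N(\tau)}{r}\le\lambda^r/r!$ for all $r$.

(a) We have $\mathbb EN(\sqrt{\log n})=o(1)$. Summing over dyadic ranges of margins gives

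$$\mathbb E\sum_{i\in S_1:\,1\le h_i\le\ell}\frac1{h_i}=O(\rho\log\ell)=o(1).$$

Both claims follow from Markov's inequality.

(b) For $0<u\le1$, the moment bounds give $\mathbb E(1+u)^{N(\tau)}\le e^{\lambda u}$. Hence

$$\Pr\big(N(\tau)\ge(1+u)\lambda\big)\le e^{-u^2\lambda/3}.$$

Take $u=\log^{-1/4}n$ and a union bound over the integers $\ell\le\tau\le n$. With probability $1-n^{-\omega(1)}$,

$$N(\tau)\le(1+o(1))\rho\tau\qquad\text{for all }\tau\ge\ell. \tag{4}$$

Together with (a), this proves the counting claim. Moreover, for $\ell\le t\le\sqrt n$,

$$\sum_{i\in S_1}\frac1{\max(h_i,t)}=\int_t^\infty\frac{N(\tau)}{\tau^2}\,d\tau\le(1+o(1))\rho\log\frac{\sqrt n}{t}+\frac m{\sqrt n}. \tag{5}$$

If $\gamma>0$, take $t=\Delta$. If $\gamma=0$, take $t=\ell$ and use (a). In both cases we get the bound on $H$.

(c) Here $S_1=S$. Put $Z=4\epsilon H$ and $\theta=\beta(1-\gamma)$. The identity in (5) and Lemma 5.5 give

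$$\mathbb EZ\ge(4\epsilon-o(1))\,mp\int_\Delta^m\frac{d\tau}\tau=\theta-o(1).$$

Always $Z\le2n$, and $Z\le\theta+o(1)$ on the event (4). So $\mathbb E(Z-\theta)_+=o(1)$. It follows that $\mathbb E(\theta-Z)_+=o(1)$, and hence $Z\to\theta$ in probability. $\square$

**Lemma 5.7.** *With high probability, uniformly over $v\in\mathbb R^S$ and with $Q=\sum_{i\in S}g_iv_i^2$,*

$$\|v\|_1^2\le HQ,\qquad\|v\|^2=o(Q),\qquad|v^TW_{SS}v|=o(Q).$$

*Proof.* The first bound is the Cauchy–Schwarz inequality, and the second follows from Lemma 5.6(a). Also $H=O(1)$ by Lemma 5.6(b).

Write $v=v'+v''$, where $v'$ is the restriction of $v$ to $\{i:h_i\le\ell\}$. By Cauchy–Schwarz and Lemma 5.6(a), $\|v'\|_1^2=o(Q)$. So the terms of $v^TW_{SS}v$ that involve $v'$ have total absolute value at most $4\|v'\|_1\|v\|_1=o(Q)$. Since $\|v''\|^2\le Q/\ell$, Lemma 3.1 bounds the remaining term by $O(Q/\log n)$. $\square$

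*Proof of Theorem 5.1.* Let $v$ be centered, and let $Q=\sum_{i\in S}g_iv_i^2$. By Lemma 5.7,

$$v_S^TY_{SS}v_S\le2\epsilon\|v_S\|_1^2+o(Q)\le(2\epsilon H+o(1))Q.$$

The last term subtracted in Lemma 5.4(c) is also at most $(2\epsilon H+o(1))Q$. Therefore

$$v^TLv+\sum_{i\in S}(g_i-h_i)v_i^2\ge(1-4\epsilon H-o(1))\,Q. \tag{6}$$

**Part (i).** Take $\gamma=0$. By Lemma 5.6, $g_i=h_i$ on $S$ and $4\epsilon H\le\beta+o(1)$. So (6) gives $v^TLv>0$ whenever $v_S\ne0$. Lemma 5.4(c) handles the other nonzero centered vectors, and the SDP is exact.

**Part (ii).** Take any $\gamma\in(1-1/\beta,1)$, so that the right side of (6) is nonnegative. Write a feasible $X$ as the Gram matrix of unit vectors $u_i$, and set

$$\bar u=\frac1{|T|}\sum_{j\in T}z_ju_j,\qquad w_i=u_i-x_i^*\bar u.$$

Then $\|w_i\|\le2$ and $\sum_{j\in T}z_jw_j=0$, so (6) applies to each coordinate of the $w_i$. Using $Lx^*=0$ and Lemma 5.6(b),

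$$\langle L,X\rangle=\sum_{i,j}L_{ij}\langle w_i,w_j\rangle\ge-4\sum_{i\in S}(g_i-h_i)\ge-4\Delta^2.$$

So the gap is at most $4n^\gamma$. Choose $\gamma<1-1/\beta+\delta$.

**Part (iii).** Use the eraser, and take any $\gamma\in(0,1-1/\beta)$. By Lemma 5.6(c), $4\epsilon H$ tends to a constant larger than $1$. Put $\kappa=1/\log n$ and define

$$s_i=\frac{\kappa\Delta}{g_i}\ \ (i\in S),\qquad P=\sum_{i\in S}s_i,\qquad s_j=\frac Pn\ \ (j\in T).$$

All coordinates of $s$ lie in $[0,\kappa]$. We have $Q:=\sum_{i\in S}g_is_i^2=\kappa^2\Delta^2H$ and $P^2=HQ$.

The off-diagonal entries of $A$ in the rows of $S$ equal $1$, and $s_T\perp z_T$. So Lemmas 5.7 and 5.4(a) give

$$\begin{aligned}
s_S^TY_{SS}s_S&=2\epsilon(P^2-\|s_S\|^2)+s_S^TW_{SS}s_S=2\epsilon P^2+o(Q),\\
s_S^TY_{ST}s_T&=2\epsilon P^2|T|/n+O(\|s_S\|P)=2\epsilon P^2+o(Q),\\
s_T^TL_{TT}s_T&=2\epsilon P^2+o(Q).
\end{aligned}$$

Since $h_i\le g_i$, it follows that

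$$s^TLs\le Q-2\epsilon P^2-4\epsilon P^2+2\epsilon P^2+o(Q)=(1-4\epsilon H+o(1))\,Q.$$

The vector $e$ in (3) satisfies $|e_i|\le\kappa s_i$, so

$$e^TLe\le\sum_ih_ie_i^2+\|e\|_1^2\le\kappa^2(Q+P^2)+4\kappa^2P^2=o(Q).$$

By (3), the gap is $\Omega(Q)=\Omega(n^\gamma/\log^2n)$. Choose $\gamma>1-1/\beta-\delta$. $\square$

### 5.4 Weak Signal and the Post-Adversary

In the two remaining theorems, a single vertex of small margin is enough to make the SDP fail.

*Proof of Theorem 5.2.* Here $\sigma=(1+o(1))\sqrt n$. If $B=o(\epsilon n^{3/2})$, take the cover (2) with $m_0=\epsilon\sigma$, so that $mp=o(\epsilon)$. By Lemma 3.4(b), with high probability $\min_{i\in S}h_i=\omega(1/\epsilon)$. Summing over dyadic ranges gives

$$\mathbb E\sum_{i\in S:\,h_i\ge1}\frac1{h_i}=O(mp\log n)=o(1).$$

So with high probability, uniformly in $v$ and with $Q=\sum_{i\in S}h_iv_i^2$, we have $\|v_S\|_1^2=o(Q)$ and $\|v_S\|^2=o(\epsilon Q)$. Since $|v_S^TY_{SS}v_S|\le\|v_S\|_1^2$, Lemma 5.4(c) gives $v^TLv>0$ for all nonzero centered $v$.

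If $B=\omega(\epsilon n^{3/2})$, use the eraser with an even $m\le B/n$ such that $m=\omega(\epsilon\sqrt n)$ and $m=o(\sqrt n)$. Let $N$ count the margins in $S$ that are at most $\tau=1/(4\epsilon)$, and put $\lambda=mp\tau\to\infty$. Lemmas 5.5 and 3.4(b) give

$$\mathbb EN=(1+o(1))\lambda,\qquad \mathbb E[N(N-1)]\le(1+o(1))\lambda^2.$$

By Chebyshev's inequality, $N>0$ with high probability. Now apply Lemma 5.4(b). $\square$

*Proof of Theorem 5.3.* Before the adversary acts, with high probability all margins of $z$ are $(2\epsilon+o(1))n$.

Let $B\le(2\epsilon-\delta)n$. Each row receives at most $B/2$ changes, so all margins of $z$ remain at least $\delta n/2$. Also,

$$\|Y-2\epsilon zz^T\|\le1+\|W\|+2\sqrt B=O(\sqrt n).$$

Thus $\mathrm{diag}(h(z))-Y$ annihilates $z$ and is positive definite on $z^\perp$. So $zz^T$ is the unique SDP optimum.

Let $B\ge(2\epsilon+\delta)n$. Since $n$ is even, $h_1(z)$ is odd. The adversary can afford to flip pairs at vertex $1$ until $h_1(z)=1$. Then $S=\{1\}$ covers the adversary and $2\epsilon h_1=2\epsilon<1$, so Lemma 5.4(b) applies. $\square$

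## 6 Optimal Robustness with Triangle Inequalities

The triangle inequalities require that, for all distinct $i,j,l$ and all signs $a_i,a_j,a_l$,

$$a_ia_jX_{ij}+a_ja_lX_{jl}+a_ia_lX_{il}\ge-1.$$

Adding them removes both the logarithm in Theorem 5.1 and the factor $\epsilon$ in Theorem 5.2.

**Theorem 6.1.** *For $k=2$ and every pre-adversary with $B=o(n\sigma)$, the SDP with triangle inequalities is exact with high probability.*

*Proof.* Take the cover (2) with $m_0=\sigma$. For a feasible $X$, put

$$\tilde Y_{ij}=x_i^*x_j^*Y_{ij},\qquad d_{ij}=1-x_i^*x_j^*X_{ij},\qquad t_i=\frac1{|T|}\sum_{l\in T}d_{il}.$$

Then $\mathrm{OPT}(Y)-\langle Y,X\rangle=\sum_{i,j}\tilde Y_{ij}d_{ij}$. The constraints make $d$ a semimetric, so $|t_i-t_j|\le d_{ij}\le t_i+t_j$. Consequently,

$$|d_{ij}-t_i|\le t_j,\qquad|d_{ij}-t_i-t_j|\le2\min(t_i,t_j). \tag{7}$$

Let $L'=\mathrm{diag}\big(\sum_{j\in T}\tilde Y_{ij}\big)_{i\in T}-Y_{TT}$. Then $L'z_T=0$ and $\|L'-L_{TT}\|\le m$. So Lemma 5.4(a) gives $L'\succeq\epsilon(|T|I-z_Tz_T^T)$, and

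$$\sum_{i,j\in T}\tilde Y_{ij}d_{ij}=\langle L',X_{TT}\rangle\ge\epsilon\sum_{i,j\in T}d_{ij}=\epsilon|T|\sum_{j\in T}t_j.$$

Apply the first bound in (7) to the pairs with $i\in S$ and $j\in T$, and the second to the pairs inside $S$. Since $\sum_j\tilde Y_{ij}=h_i$, we obtain

$$\sum_{i,j}\tilde Y_{ij}d_{ij}\ge(\epsilon|T|-2m)\sum_{j\in T}t_j+2\Big[\sum_{i\in S}h_it_i-\sum_{\substack{i,j\in S\\ i\ne j}}\min(t_i,t_j)\Big].$$

For $\theta\ge0$, let $R_\theta=\{i\in S:t_i>\theta\}$ and $r_\theta=|R_\theta|$. By Lemma 3.4(a), any $r$ margins in $S$ sum to at least $2r(r+1)$. So the bracket equals

$$\int_0^\infty\Big(\sum_{i\in R_\theta}h_i-r_\theta(r_\theta-1)\Big)d\theta\ \ge\ \int_0^\infty r_\theta\,d\theta=\sum_{i\in S}t_i.$$

Hence $\mathrm{OPT}(Y)-\langle Y,X\rangle\ge\sum_{i=1}^nt_i$ for large $n$. An optimal $X$ therefore has all $t_i=0$. Then all $d_{ij}=0$, and $X=x^*x^{*T}$. $\square$

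## 7 Computational Lower Bounds

For even $q$, let $\mathrm{SoS}_q(Y)$ be the value of the degree-$q$ sum-of-squares relaxation. It maximizes $\tilde{\mathbb E}[x^TYx]$ over linear functionals $\tilde{\mathbb E}$ on polynomials of degree at most $q$, modulo $x_i^2=1$. The constraints are $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}\phi^2\ge0$ whenever $\deg\phi\le q/2$.

Degree $2$ is the basic SDP. Degree $4$ implies the triangle inequalities, because $\phi=1+ab+bc+ca$ satisfies $\phi^2=4\phi$ on signs $a,b,c$. So Theorem 6.1 holds for every $q\ge4$.

**Theorem 7.1.** *Fix $0<\epsilon<1/2$.*

*(i) Let $k=2$. For every even $q$ there is a constant $C$ such that some pre-adversary with budget $Cn^{3/2}$, and some post-adversary with budget $Cn$, make $\mathrm{SoS}_q(Y)>\mathrm{OPT}(Y)$ with high probability.*

*(ii) Fix $k\ge2$ and $\delta>0$, and let $\epsilon$ be rational. Suppose that a randomized polynomial-time algorithm finds an optimal clustering with probability at least $2/3$, either against every pre-adversary with budget $n^{3/2+\delta}$ or against every post-adversary with budget $n^{1+\delta}$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

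Both parts use the same construction. Let $J$ be the adjacency matrix of a graph on $\nu$ vertices, let $b$ be even, and suppose $m=\nu b=o(n)$. Choose a set $S$ of $m$ vertices, half from each of the first two clusters. Let $U$ be the rest of these two clusters, and identify their labels with $\pm1$. Split $S$ into $\nu$ blocks of size $b$, one for each vertex of the graph.

- The **pre-adversary** writes $+1$ between $S$ and $U$. Inside $S$, it writes $-1$ between adjacent blocks and independent uniform signs elsewhere. After the noise, $Y_{SS}=-2\epsilon\,J\otimes\mathbf 1_b\mathbf 1_b^T+W'$, where $W'$ has independent, centered, bounded entries above the diagonal.
- The **post-adversary** writes $+1$ between $S$ and $U$. Inside $S$, it writes a sample of the matrix $Y_{SS}$ just described, conditioned on $\|W'\|\le C\sqrt m$. For a large absolute constant $C$, this event has probability at least $1/2$.

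Each spends at most $2mn$. Let $Y'$ be the restriction of $Y$ to $S\cup U$, and put $c_0=z_U^TY_{UU}z_U$. For $k=2$ we have $Y'=Y$.

**Lemma 7.2.** *For the pre-adversary, assume $m\to\infty$. With high probability, every optimal clustering of $Y$ restricts to an optimal two-clustering of $Y'$, and*

$$|\mathrm{OPT}(Y')-c_0-2\epsilon b^2\,\mathrm{OPT}(-J)|\le\mathcal E,\qquad \mathrm{SoS}_q(Y')\ge c_0+2\epsilon b^2\,\mathrm{SoS}_q(-J)-\mathcal E.$$

*Here $\mathcal E=O(m\sqrt n)$ for the pre-adversary and $\mathcal E=O(m^{3/2})$ for the post-adversary, with absolute implied constants.*

*Proof.* The set $S$ covers either adversary. By Lemma 3.3, applied to $Y$ and to $Y'$, all their optima agree with $z$ outside $S$ after renaming. Under any such labeling, Hoeffding's inequality shows that every vertex of $S$ has positive scores for the first two labels and negative scores for all others. So an optimum of $Y$ uses only the first two labels on $S$. This proves the first claim.

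Put $\xi=Y_{SU}z_U$ and $\mathcal E=2\|\xi\|_1+m\|W'\|$. For the post-adversary, $\xi=0$. For the pre-adversary, the $\xi_i$ are independent and centered with variance at most $n$. So with high probability $\|\xi\|_1\le2m\sqrt n$ by Chebyshev's inequality, and $\|W'\|\le C\sqrt m$ by Lemma 3.1. This gives the bounds on $\mathcal E$.

If $x_U=z_U$ and $y\in[-1,1]^\nu$ lists the block averages of $x_S$, then

$$x^TY'x=c_0-2\epsilon b^2\,y^TJy+2\xi^Tx_S+x_S^TW'x_S.$$

The last two terms total at most $\mathcal E$ in absolute value. The function $-y^TJy$ is multilinear, so it attains its maximum on $\{\pm1\}^\nu$. This proves the estimate for $\mathrm{OPT}(Y')$.

Given a degree-$q$ functional in the variables $y$, substitute $x_U=z_U$, and $x_i=y_a$ for $i$ in block $a$. This gives a feasible degree-$q$ functional in $x$. Its first moments lie in $[-1,1]$, and its second-moment matrix on $S$ is positive semidefinite with trace $m$. So the last two terms again contribute at least $-\mathcal E$. $\square$

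*Proof of Theorem 7.1.* **Part (i).** Take the complete graph on $\nu=q+1$ vertices, for which $-y^TJy=\nu-(\sum_ay_a)^2$ on signs. Since $\nu$ is odd, $\mathrm{OPT}(-J)=\nu-1$.

Grigoriev [Gri01] and Laurent [Lau03] proved that, for odd $\nu$, there is a feasible functional of degree $\nu-1$ on $\{\pm1\}^\nu$ with $\tilde{\mathbb E}(\sum_ay_a)^2=0$. So $\mathrm{SoS}_q(-J)=\nu$, and Lemma 7.2 gives a gap of at least $2\epsilon b^2-2\mathcal E$. For the pre-adversary, this is positive when $b$ is a large constant times $\sqrt n$. For the post-adversary, a large constant $b$ suffices.

**Part (ii).** We may assume $\delta<1/2$. Given a graph on $\nu$ vertices, choose a multiple $n$ of $k$, polynomial in $\nu$, with $\nu^6\le n^\delta$. Take $b=2\nu^2\lceil\sqrt n\rceil$ for the pre-adversary and $b=2\nu^4$ for the post-adversary. For large $\nu$, the budget $2mn$ is within the stated bound, $m=o(n)$, and $\mathcal E=o(b^2)$.

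Sample $Y$ and run the algorithm. With probability at least $2/3-o(1)$, its output determines $\mathrm{OPT}(Y')$, and rounding $(\mathrm{OPT}(Y')-c_0)/(2\epsilon b^2)$ to the nearest integer gives $\mathrm{OPT}(-J)$. This number is four times the maximum cut of the graph minus twice its number of edges. So Max-Cut is in BPP. $\square$

## References

- [AA07] N. Ailon and N. Alon. Hardness of fully dense problems. *Information and Computation*, 2007.
- [ABH16] E. Abbe, A. S. Bandeira and G. Hall. Exact recovery in the stochastic block model. *IEEE Trans. Inform. Theory*, 2016.
- [And58] P. W. Anderson. Random-phase approximation in the theory of superconductivity. *Physical Review*, 1958.
- [BBC04] N. Bansal, A. Blum and S. Chawla. Correlation clustering. *Machine Learning*, 2004.
- [BBS17] A. S. Bandeira, N. Boumal and A. Singer. Tightness of the maximum likelihood semidefinite relaxation for angular synchronization. *Mathematical Programming*, 2017.
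- [BDLS12] Y. Bilu, A. Daniely, N. Linial and M. Saks. On the practically interesting instances of MAXCUT. arXiv:1205.4893.
- [BKS14] A. S. Bandeira, Y. Khoo and A. Singer. Open problem: Tightness of maximum likelihood semidefinite relaxations. *COLT*, 2014.
- [BV06] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.
- [CO06] A. Coja-Oghlan. A spectral heuristic for bisecting random graphs. *Random Structures & Algorithms*, 2006.
- [Coo56] L. N. Cooper. Bound electron pairs in a degenerate Fermi gas. *Physical Review*, 1956.
- [CPRT21] F. Chierichetti, A. Panconesi, G. Re and L. Trevisan. Spectral robustness for correlation clustering reconstruction in semi-adversarial models. arXiv:2108.04729.
- [CRT06] E. Candès, J. Romberg and T. Tao. Stable signal recovery from incomplete and inaccurate measurements. *Comm. Pure Appl. Math.*, 2006.
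- [FK01] U. Feige and J. Kilian. Heuristics for semirandom graph problems. *J. Comput. System Sci.*, 2001.
- [GFL26] S. Guo, E. X. Fang and J. Lu. Tightness and error exponents of SDP with logarithmically many communities. arXiv:2610.09303.
- [GG06] I. Giotis and V. Guruswami. Correlation clustering with a fixed number of clusters. *Theory of Computing*, 2006.
- [Gri01] D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 2001.
- [HHMRS26] S. B. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman and D. Steurer. Optimal robust community detection. arXiv:2611.25157.
- [HWX16] B. Hajek, Y. Wu and J. Xu. Achieving exact cluster recovery threshold via semidefinite programming. *IEEE Trans. Inform. Theory*, 2016.
- [KS09] M. Karpinski and W. Schudy. Linear time approximation schemes for the Gale–Berlekamp game and related minimization problems. *STOC*, 2009.
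- [Lau03] M. Laurent. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. *Math. Oper. Res.*, 2003.
- [MMV14] K. Makarychev, Y. Makarychev and A. Vijayaraghavan. Bilu–Linial stable instances of Max Cut and Minimum Multiway Cut. *SODA*, 2014.
- [MMV16] K. Makarychev, Y. Makarychev and A. Vijayaraghavan. Learning communities in the presence of errors. *COLT*, 2016.
- [MS10] C. Mathieu and W. Schudy. Correlation clustering with noisy input. *SODA*, 2010.
- [Pit97] J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A*, 1997.
- [Sol26] M. Soltanalian. From NP-hardness to exact tractability through sample abundance. arXiv:2611.34734.
- [ST04] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
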